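\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Theoretical Analysis of Domain Adaptation with High-Dimensional Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Domain Adaptation with High-Dimensional Wasserstein Barycenters}
\institute{}
\maketitle

\begin{abstract}
Multi-source domain adaptation (DA) labels a target sample with the help of several related samples. One way to do so is to align all of them through their Wasserstein barycenter. The generalization bounds behind this method require exponentially large samples, and they do not control the joint error $\lambda$ after the alignment. In this paper, we find the exact limits of the barycenter and of $\lambda$ for $N$ domains of $n$ points, each point being a low-dimensional signal accompanied by Gaussian noise in dimension $d\gg\log n$. We obtain three results: (i) when $N\log n/d\to\alpha$, the unregularized barycenter converges on the signal space to an \emph{entropic} barycenter, whose temperature is an explicit function of $\alpha$; (ii) for two Gaussian classes, the alignment preserves labels better than chance if and only if $\alpha$ exceeds an explicit threshold, whereas direct transport stays at chance; (iii) with unlimited sources, the temperature equals the noise variance. In the last case, for domains that differ by translations, the barycenter converges to the \emph{noise-free} signal distribution, and transporting it to a new domain performs Bayesian posterior sampling. The algorithm is given neither the signal space nor the noise level.
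\end{abstract}

\section{Introduction}

A classifier is rarely used under the conditions in which its training data were collected. Medical images, for instance, come from many hospitals, each with its own scanner, and only some hospitals supply labels. Domain adaptation (DA) studies how labels can be carried from such source domains to an unlabelled target domain. Its classical guarantees \cite{bendavid} bound the target error by three quantities: the source error, a divergence between the domains, and the joint error $\lambda$ of the best common hypothesis. Optimal transport (OT) removes the second quantity by moving one sample onto another \cite{courty}.

Redko, Habrard and Sebban \cite{rhs} proved bounds of this form for the Wasserstein distance. They stressed that transport changes $\lambda$, since it may send points of different classes to the same place. For several sources, they proposed to go through the Wasserstein barycenter, and this idea has since become a practical method \cite{wbt}. Their analysis leaves open the question on which the method depends: how large is $\lambda$ after the alignment? It also needs a number of points exponential in the dimension. With fewer points, distances between samples are dominated by noise, and it is not clear what their barycenter represents.

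We answer both questions in a high-dimensional model. There are $N$ domains of $n$ points. A point consists of a signal $U$ of fixed dimension, whose law may change from one domain to another, and of $d$ Gaussian noise coordinates. For noise of unit variance, our results are as follows.

(i) Suppose that $N\log n/d\to\alpha$, and let $\tau>1$ solve
\begin{equation}\label{eq:iso}
\frac1{\tau-1}-\log\frac{\tau}{\tau-1}=2\alpha .
\end{equation}
On the signal space, the barycenter and its couplings converge to those of the entropic barycenter with regularization $2\tau$. This gives the exact limit of $\lambda$ (Theorem~\ref{th:main}). The result extends to anisotropic noise, and to the $W_1$ barycenters of \cite{rhs} with Euclidean or Gaussian kernel cost (Proposition~\ref{pr:kernel}).

(ii) For two Gaussian classes with means $\pm\Delta$, there is a phase transition at
\[
N=\frac{d}{2\log n}\Big(\Delta^{-2}-\log(1+\Delta^{-2})\Big).
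\]
With fewer domains, the projected barycenter collapses to one point and labels are mixed at random. With more, it splits into two points that follow the classes (Theorem~\ref{th:two}). The additional domains need no labels. Direct transport from the sources to the target mixes labels at random throughout this regime (Proposition~\ref{pr:direct}).

(iii) With unlimited sources, the temperature is exactly the noise variance, even if $d$ is far larger than $n$ (Theorem~\ref{th:many}). For domains that differ by translations, the barycenter then deconvolves the data. On a mixture of unit-variance Gaussian classes, the procedure of \cite{rhs} has at most twice the Bayes error.

The mechanism is easy to describe. Choosing one point in each of $N$ samples can create at most $N\log n$ nats of dependence. The barycenter spends this budget on making the chosen points close to each other. Almost all of it goes to the noise coordinates, which therefore fix the marginal price of a nat. The signal must buy dependence at this price, and such a price is an entropic penalty.

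Section~2 introduces the model. Section~3 treats a number of domains of order $d/\log n$, and Section~4 treats unlimited sources. Section~5 compares our results with earlier ones, and Section~6 concludes. Two concentration lemmas are proved in the Supplementary material.

\section{Definitions and notations}

We first recall the barycenter problem and then describe the DA model. We write $|\cdot|$ for the Euclidean norm, $\KL$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\ell=\log n$. Limits are taken as $n\to\infty$. The constants $c,C>0$ may change from line to line and may depend on any quantity held fixed in this limit.

\subsection{Wasserstein barycenters}

The squared distance $W_2^2(\beta,\nu)$ is the minimum of $\E|A-X|^2$ over the couplings of $A\sim\beta$ and $X\sim\nu$. Consider samples $(X_{ki})_{i\le n}$, $k\le N$, with empirical measures $\hat\mu_k$. Their barycenter \cite{ac} is a probability measure $\hat\beta$ minimizing $\frac1N\sum_kW_2^2(\beta,\hat\mu_k)$.

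A \emph{plan} is a probability distribution on tuples $j=(j_1,\dots,j_N)\in\{1,\dots,n\}^N$ whose $N$ marginals are uniform. Put $\bar X_j=\frac1N\sum_kX_{kj_k}$. Draw $A$ from $\hat\beta$. Given $A$, draw indices $J_1,\dots,J_N$ independently from optimal couplings between $\hat\beta$ and the $\hat\mu_k$. We have
\[
\frac1N\sum_k|A-X_{kJ_k}|^2=|A-\bar X_J|^2+\frac1N\sum_k|X_{kJ_k}|^2-|\bar X_J|^2,
\]
and the middle term on the right has the same mean under all plans. Hence $A=\bar X_J$, and the law of $J$ maximizes $\sum_jP_j|\bar X_j|^2$ over plans $P$. If there are several solutions, we allow any measurable choice made after a random shuffle of the domains.

\subsection{Domain adaptation and barycenters}

Let $\mu$ be the law of a triple $V=(\theta,U,Y)$. Here $\theta$ lies in a Polish space and describes a domain, $U\in\R^p$ is a signal, and $Y$ is a label from a finite set. We assume that $\E|U|^2<\infty$ and that $U$ has a density given $\theta$. The law $\mu$ does not depend on $n$.

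Each domain $k$ draws its parameter $\theta_k$ independently. It then draws $n$ triples $V_{ki}=(\theta_k,U_{ki},Y_{ki})$ independently from $\mu$ conditioned on $\theta_k$. Its features are
\[
X_{ki}=(U_{ki},Z_{ki})\in\R^{p+d},\qquad Z_{ki}\sim\Nor(0,\Sigma),
\]
where the $Z_{ki}$ are independent of each other and of the triples. The eigenvalues $\sigma_1^2,\dots,\sigma_d^2$ of $\Sigma$ lie in $(0,1]$. Domain $N$ is the target.

\begin{remark}
A common rotation of the domains does not change the optimal plans, so the signal space need not be known. Neither does an arbitrary translation of each domain, which only translates the barycenter. All our results for $W_2$ allow such shifts, and we set them to zero.
\end{remark}

We write $V_k^*=(\theta_k,U_k^*,Y_k^*)$ and $Z_k^*$ for the variables of the point selected by $J_k$, and $\bar U,\bar Z$ for the averages of $U^*_k,Z^*_k$ over $k$. As $J_k$ is uniform given the data, $(V_k^*,Z_k^*)$ has law $\mu\otimes\Nor(0,\Sigma)$. These $N$ pairs are exchangeable. We also write $A=(A^U,A^Z)$.

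\begin{definition}
The \emph{joint error after alignment} is $\hat\lambda=\PP(Y_1^*\ne Y_N^*\mid\mathrm{data})$. The \emph{voting error} $\hat\epsilon_T$ is the probability, given the data, that $Y_N^*$ differs from the most frequent label among $Y_1^*,\dots,Y_{N-1}^*$, ties being broken in a fixed order.
\end{definition}

Almost surely distinct tuples have distinct means, so $A$ determines $J$. Thus $\hat\lambda$ is the smallest sum of source and target errors that any hypothesis can reach once source $1$ and the target have been moved to the barycenter. At that point the Wasserstein term in the bound of \cite{rhs} is zero. The quantity $\hat\lambda$ is also the error made by copying labels from source $1$ to the target through the barycenter.

\section{The barycenter of finitely many domains}

In this section, we identify the limit of the barycenter when $N$ is of order $d/\log n$. We begin with the variational problem that describes it.

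\subsection{An entropic barycenter problem}

A law $\gamma$ of a pair $(V,B)$ is \emph{admissible} if $V\sim\mu$, $B\in\R^p$, and $B$ is independent of $\theta$. For $\tau>0$, let
\[
\F_\tau(\gamma)=\E|U-B|^2+2\tau I(V;B).
\]
If $B\sim\rho$, then $I(V;B)=\E\,\KL(\gamma_\theta\|\mu_\theta\otimes\rho)$, where the subscript denotes conditioning on $\theta$. Minimizing $\F_\tau$ therefore means finding the measure $\rho$ with the smallest average entropic transport cost to the signal laws of the domains.

We call $\gamma$ \emph{simple} if $B$ takes finitely many values $b$, with probabilities $\rho_b>0$, and the law of $V$ given $B=b$ has a density $g_b$ with respect to $\mu$ such that $1/M\le g_b\le M$ for some $M$. For a simple admissible law,
\[
\sum_b\rho_bg_b=1,\qquad \E[g_b(V)\mid\theta]=1,\qquad I(V;B)=\sum_b\rho_bI_b,
\]
where $I_b=\int g_b\log g_b\,d\mu$.

\begin{lemma}\label{le:limit}
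The functional $\F_\tau$ has a unique admissible minimizer $\gamma_\tau$, and its minimum is the infimum over simple admissible laws. The law $\rho_\tau$ of $B$ under $\gamma_\tau$ is the only probability measure $\rho'\ll\rho_\tau$ such that $\int\gamma_\tau(\cdot\mid b)\,\rho'(db)=\mu$.
\end{lemma}

\begin{proof}
Sublevel sets are tight, admissibility is closed under weak limits, and $\F_\tau$ is lower semicontinuous. So a minimizer exists. To approximate it, replace $B$ by a finite-valued function of $B$ that is close to it in $L^2$. Then, with a small probability, replace the result by an independent copy. These operations preserve admissibility, do not increase the information, and give a simple law.

Let $\gamma$ be any minimizer, with $B\sim\rho$. For almost every $\theta$, $\gamma_\theta$ is the optimal entropic coupling of $\mu_\theta$ and $\rho$. For an integrable cost, the density of such a coupling with respect to the product of its marginals is the Gibbs kernel times a positive function of each variable \cite{nutz}. Here it has the form $a_\theta(u,y)c_\theta(b)e^{\langle u,b\rangle/\tau}$. Suppose that $\rho'\ll\rho$ and $\int\gamma(\cdot\mid b)\rho'(db)=\mu$. For a typical $\theta$ and $\mu_\theta$-almost every $(u,y)$,
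\[
\int e^{\langle u,b\rangle/\tau}c_\theta(b)\,\rho'(db)=\frac1{a_\theta(u,y)}=\int e^{\langle u,b\rangle/\tau}c_\theta(b)\,\rho(db).
\]
These Laplace transforms are finite and equal on a set of positive Lebesgue measure. By analyticity they agree on the interior of its convex hull. Hence $\rho'=\rho$.

Finally, let $\gamma^0,\gamma^1$ be minimizers, and draw $(V,B)$ from $\gamma^\iota$, where $\iota$ is a fair coin. The average of their informations is $I(V;B,\iota)=I(V;B)+I(V;\iota\mid B)$. So their mixture is a minimizer and $I(V;\iota\mid B)=0$. Both laws thus have the same conditional distributions given $B$ as the mixture. By the previous paragraph they also have the same law of $B$. \qed
\end{proof}

The minimizer has a classical meaning when $\theta$ is constant, that is, when the domains differ only by translations \cite{rose,rw}. Let $\varphi_\tau$ be the density of $\Nor(0,\tau I_p)$.

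\begin{lemma}\label{le:mle}
Suppose that $\theta$ is constant. Then $\rho_\tau$ is the unique maximizer of the likelihood $\E\log(\rho*\varphi_\tau)(U)$, and $\gamma_\tau(db\mid u,y)\propto\varphi_\tau(u-b)\rho_\tau(db)$. If $U=U_0+G$ with $G\sim\Nor(0,I_p)$ independent of $U_0$, then $\rho_1$ is the law of $U_0$, and $\gamma_\tau\to\gamma_1$ weakly as $\tau\downarrow1$.
\end{lemma}

\begin{proof}
We have $I(V;B)=\min_\rho\E\,\KL(\gamma(\cdot\mid V)\|\rho)$, attained only at the law of $B$. Minimizing first over $\gamma(\cdot\mid V)$ gives the stated kernel, with value $-2\tau\E\log(\rho*\varphi_\tau)(U)$ plus a constant. When $\tau=1$, the law of $U_0$ makes $\rho*\varphi_1$ the true density of $U$, and so maximizes the likelihood. For $\tau\downarrow1$ we have $\F_1(\gamma_\tau)\le\F_\tau(\gamma_\tau)\le\F_\tau(\gamma_1)\to\F_1(\gamma_1)$. Tightness, lower semicontinuity and uniqueness finish the proof. \qed
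\end{proof}

\subsection{A limit theorem for the barycenter and the joint error}

Let $\xi(x)=\frac12\big(\frac x{1-x}+\log(1-x)\big)$ for $0\le x<1$. In the rest of Section~3 we assume that, for some constants $c_0>0$, $\alpha\in(0,\infty)$ and $\tau>1$,
\begin{equation}\label{eq:regime}
\frac N{\ell^2}\to\infty,\qquad N\le n^{1-c_0},\qquad\frac{N\ell}d\to\alpha,\qquad\frac1d\sum_{r=1}^d\xi(\sigma_r^2/\tau)\to\alpha .
\end{equation}
For $\Sigma=I_d$ the last condition is \eqref{eq:iso}. It then has a unique solution for every $\alpha$, which decreases to $1$ as $\alpha\to\infty$.

We first compute the price of dependence between noise vectors. Work in an eigenbasis of $\Sigma$. For $t>1$, let $\kappa_r\in(0,1)$ solve
\begin{equation}\label{eq:kappa}
\frac1{1-\kappa_r}-\frac1{1+(N-1)\kappa_r}=\frac{\sigma_r^2}t .
\end{equation}
Couple $N$ copies of $\Nor(0,\Sigma)$ in a jointly Gaussian way, so that different coordinates are independent and any two copies have correlation $\kappa_r$ in coordinate $r$. Let $f_t$ be the density of this coupling with respect to the independent one, and let $v(t)$ be the mean of $|\bar Z|^2$ under it. The relative entropy of any $s$ of these copies with respect to independent copies is
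\[
H_s(t)=-\frac12\sum_r\big[\log(1+(s-1)\kappa_r)+(s-1)\log(1-\kappa_r)\big].
\]

\begin{lemma}\label{le:price}
Any coupling of $N$ copies of $\Nor(0,\Sigma)$ whose relative entropy with respect to the independent coupling is $K$ satisfies
\begin{equation}\label{eq:price}
\E|\bar Z|^2\le v(t)+\frac{2t}N\big(K-H_N(t)\big).
\end{equation}
For each constant $K_0$ there is a sequence $t\to\tau$ such that, for large $n$, $H_N(t)=(N-1)(\ell-K_0)$. Along it, $\kappa_r\le C/N$ and $v(t)\le C\ell$.
\end{lemma}

\begin{proof}
The correlation matrix of coordinate $r$ has eigenvalue $a_r=1+(N-1)\kappa_r$ on constant vectors and $1-\kappa_r$ on their orthogonal complement. By \eqref{eq:kappa}, $\log f_t$ equals $\frac N{2t}|\bar z|^2$ plus a sum of quadratic functions of single copies. This sum has the same mean under all couplings. Now \eqref{eq:price} follows from $K\ge\E\log f_t$, which is an equality for the coupling $f_t$.

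For $t$ in a compact subset of $(1,\infty)$, \eqref{eq:kappa} gives $1/a_r\ge1-1/t$. Hence $\kappa_r\le C/N$ and $v(t)=\sum_r\sigma_r^2a_r/N\le C\ell$. It follows that $a_r=(1-\sigma_r^2/t)^{-1}+O(1/N)$ and
\[
H_N(t)=\frac12\sum_r(a_r-1-\log a_r)+O(d/N)=\sum_r\xi(\sigma_r^2/t)+O(d/N).
\]
The power series of $\xi$ shows that $\xi(x)/x^2$ is increasing. So $H_N(t)/(N\ell)$ has lower limit above $1$ for fixed $t<\tau$, and upper limit below $1$ for fixed $t>\tau$. The intermediate value theorem gives the required sequence. \qed
\end{proof}

The next lemma is the main step. It shows that a plan can spend the whole budget $N\ell$, up to an arbitrarily small multiple of $N$, and can divide it between signal and noise as we choose.

\begin{lemma}\label{le:achieve}
Fix a simple admissible law and $\eta>0$. Let $t_b\to\tau$ be given by Lemma~\ref{le:price} with $K_0=I_b+\eta$. Then
\[
\E\max_{\mathrm{plans}\ P}\sum_jP_j|\bar X_j|^2\ \ge\ \E\big|\E[U\mid B]\big|^2+\sum_b\rho_b\,v(t_b)-o(1).
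\]
\end{lemma}

\begin{proof}
Replacing $U$ by $U\one_{|U|\le R}$ in the features, with $g_b$ unchanged, changes each side by at most $2\|U\|_{L^2}\|U\one_{|U|>R}\|_{L^2}$. This follows from Jensen's inequality and the uniform marginals. We may therefore assume that the signal features are bounded.

Put $\delta=\ell^{-5}$. Given $\theta_1,\dots,\theta_N$, the function
\[
f^b=f_{t_b}(z_1,\dots,z_N)\prod_kg_b(v_k)
\]
is a probability density with respect to the law of a fixed tuple. Its $k$th marginal density is $g_b(v_k)$. Apply Lemma~\ref{le:cover} of the Supplementary material to it, and let $T_b$ be the set defined there. Lemma~\ref{le:typical} shows that $T_b^c$ has $f^b$-probability at most $C\delta$, on average over the $\theta_k$. Let $w_j^b$ be $n^{-N}$ times the value of $f^b\one_{T_b}$ at the tuple $j$, and set $w=\sum_b\rho_bw^b$.

Let $e_k$ be the $L^1$ distance from the $k$th marginal of $w$ to the uniform distribution, and let $e=\frac1N\sum_ke_k$. Since $\sum_b\rho_bg_b=1$, Lemma~\ref{le:cover} and Jensen's inequality give $\E e^2\le C\delta$. Under $f^b$, the fourth moment of $|\bar X|$ is at most $C\ell^2$. Therefore
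\begin{align}
\E\sum_jw_j|\bar X_j|^2&=\sum_b\rho_b\,\E_{f^b}\big[|\bar X|^2\one_{T_b}\big]\notag\\
&\ge\sum_b\rho_b\big(|\E[U\mid B=b]|^2+v(t_b)\big)-C\ell\sqrt\delta .\label{eq:wvalue}
\end{align}

It remains to turn $w$ into a plan. Let $\Lambda$ be the largest operator norm of the $n^N$ matrices with columns $X_{1j_1},\dots,X_{Nj_N}$. The noise part of each matrix has expected norm at most $\sqrt d+\sqrt N$. Gaussian concentration and a union bound give
\begin{equation}\label{eq:Lambda}
\E\Lambda^4\le C(N\ell)^2 .
\end{equation}
Every tuple satisfies $|\bar X_j|\le\Lambda/\sqrt N$. Two tuples that differ in $m$ positions satisfy $|\bar X_j-\bar X_{j'}|\le2\Lambda\sqrt m/N$, so the squared norms of their means differ by at most $4(\Lambda^2/N)\sqrt{m/N}$.

The total mass of $w$ is within $e_k$ of $1$ for each $k$. If $w\ne0$, normalize it and draw a tuple from it. The $k$th index is within total variation distance $e_k$ of uniform. We can make it uniform by changing it with probability at most $e_k$. Doing so for every $k$ produces a plan $P$ with
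\[
\sum_jP_j|\bar X_j|^2\ge\sum_jw_j|\bar X_j|^2-\frac{\Lambda^2}N\big(e+4\sqrt e\big).
\]
If $w=0$, every plan satisfies this inequality. By \eqref{eq:Lambda} and the Cauchy--Schwarz inequality, the last term has mean at most $C\ell\delta^{1/4}=o(1)$. Together with \eqref{eq:wvalue}, this proves the lemma. \qed
\end{proof}

We can now state the main result. Let $L_N=\frac1N\sum_k\delta_{V_k^*}$ be the empirical distribution of the triples attached to one atom of the barycenter.

\begin{theorem}\label{th:main}
Assume \eqref{eq:regime} and let $B\sim\rho_\tau$. The projection of $\hat\beta$ on the signal space converges weakly, in probability, to $\rho_\tau$. The pair $(A^U,L_N)$ converges in distribution to $(B,\gamma_\tau(\cdot\mid B))$. Writing $\pi_y(B)=\gamma_\tau(Y=y\mid B)$, we have
\[
\E\hat\lambda\to1-\E\sum_y\pi_y(B)^2,\qquad\liminf\E\hat\epsilon_T\ge1-\E\max_y\pi_y(B).
\]
If the maximizing label is almost surely unique, $\E\hat\epsilon_T$ converges to the last expression.
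\end{theorem}

\begin{proof}
\emph{Step 1: the budget.} Each of the $n^N$ fixed tuples has law $(\mu\otimes\Nor(0,\Sigma))^{\otimes N}$. By a union bound, the selected tuple has density at most $n^N$ with respect to this law. Let $K_V$ and $K_Z$ be the relative entropies of $(V_k^*)_k$ and $(Z_k^*)_k$ with respect to their product laws. Relative entropy with respect to a product is superadditive, so
\begin{equation}\label{eq:budget}
K_V+K_Z\le N\ell .
\end{equation}

\emph{Step 2: eliminating the noise.} Fix a simple admissible law $\gamma$ and $\eta>0$, and take $t_b$ as in Lemma~\ref{le:achieve}. By \eqref{eq:price}, \eqref{eq:budget} and $\ell=o(N)$, for every $b$,
\[
\E|\bar Z|^2\le v(t_b)+2t_b\big(I_b+\eta-K_V/N\big)+o(1).
\]
Our plan is optimal, so Lemma~\ref{le:achieve} bounds $\E|\bar U|^2+\E|\bar Z|^2$ from below. We average the last display over $b$ and subtract. The terms $v(t_b)$ cancel, leaving
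\[
\E|\bar U|^2-2\Big(\sum_b\rho_bt_b\Big)\frac{K_V}N\ge\E_\gamma\big|\E_\gamma[U\mid B]\big|^2-2\tau\big(I_\gamma(V;B)+\eta\big)-o(1).
\]
Since $\E|\bar U|^2\le\E|U|^2$, the ratio $K_V/N$ is bounded, and we may replace $\sum_b\rho_bt_b$ by $\tau$. Moreover, $\E|U|^2-\E_\gamma|\E_\gamma[U\mid B]|^2\le\E_\gamma|U-B|^2$. Letting $\eta\to0$ and using Lemma~\ref{le:limit}, we obtain
\begin{equation}\label{eq:limsup}
\limsup\Big(\E|U|^2-\E|\bar U|^2+2\tau\frac{K_V}N\Big)\le\F_\tau(\gamma_\tau).
\end{equation}

\emph{Step 3: identifying the limit.} As $\E L_N=\mu$, the random measures $L_N$ are tight. Pass to a subsequence along which $L_N$ converges in distribution to some $L$. Put $B=\int u\,dL$ and, given $L$, draw $V$ from $L$. Then $V\sim\mu$. By the law of large numbers, the $\theta$-marginal of $L$ is deterministic. So $\theta$ is independent of $L$, and the law of $(V,B)$ is admissible. Approximating $u$ in $L^2(\mu)$ by bounded continuous functions shows that $(\bar U,L_N)\to(B,L)$ in distribution and that
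\[
\E|U|^2-\E|\bar U|^2\to\E|U|^2-\E|B|^2=\E|U-B|^2 .
\]

Let $\phi_1,\dots,\phi_m$ be bounded and continuous, with $\int e^{\phi_i}d\mu=1$. Under $\mu^{\otimes N}$, the mean of $\exp(N\max_i\int\phi_i\,dL_N)$ is at most $m$. The Donsker--Varadhan inequality gives
\[
\E\max_{i\le m}\int\phi_i\,dL_N\le\frac{K_V+\log m}N .
\]
The function $\KL(\cdot\|\mu)$ is the supremum of the maps $L\mapsto\int\phi\,dL$ over all such $\phi$, and by separability a countable family suffices. Letting $n\to\infty$ and then $m\to\infty$ yields
\[
I(V;L)=\E\,\KL(L\|\mu)\le\liminf K_V/N .
\]
Since $I(V;L)=I(V;B)+I(V;L\mid B)$, inequality \eqref{eq:limsup} becomes
\[
\E|U-B|^2+2\tau I(V;B)+2\tau I(V;L\mid B)\le\F_\tau(\gamma_\tau).
\]
Thus $(V,B)\sim\gamma_\tau$ and $I(V;L\mid B)=0$, which means that $L=\gamma_\tau(\cdot\mid B)$. As $A^U=\bar U$, this proves the convergence in distribution.

\emph{Step 4: convergence in probability.} Suppose that the first claim fails. Along a subsequence there are then a bounded continuous $\phi$, a number $\varepsilon>0$ and events $E_n$ determined by the data, with $\PP(E_n)\ge\varepsilon$, such that $\E[\phi(A^U)\mid E_n]\ge\int\phi\,d\rho_\tau+\varepsilon$. Conditioning on $E_n$ multiplies probabilities by at most $1/\varepsilon$. So, along a further subsequence, the conditional law of $(A^U,L_N)$ converges to that of $(B',\gamma_\tau(\cdot\mid B'))$, where $B'$ has a law $\rho'\ll\rho_\tau$. Given the data, the mean of $L_N$ is the empirical distribution of all the $V_{ki}$, which tends to $\mu$ in probability. Hence $\int\gamma_\tau(\cdot\mid b)\rho'(db)=\mu$. Lemma~\ref{le:limit} gives $\rho'=\rho_\tau$, a contradiction.

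\emph{Step 5: the errors.} By exchangeability, $1-\E\hat\lambda=\E\sum_yL_N(Y=y)^2+O(1/N)$. Likewise, $1-\E\hat\epsilon_T$ is the expected fraction of positions whose label equals the vote of the other positions. Such a position must carry the strictly most frequent label of the tuple. Conversely, every position carrying a label that leads by at least two has this property. The remaining claims follow from the convergence of $L_N$. \qed
\end{proof}

The barycenter in this theorem carries no regularization. Its entropic penalty comes from the finiteness of the samples, and adding domains lowers it. Consider, for example, identical domains with features $(U_0,0)+\Nor(0,I_{p+d})$. Their population barycenter is their common noisy law. By Lemma~\ref{le:mle}, the projected empirical barycenter tends instead to a Kiefer--Wolfowitz maximum likelihood mixing distribution \cite{kw}, and this distribution approaches the law of $U_0$ as $\alpha\to\infty$.

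\subsection{A sharp threshold for adaptation}

We now solve the limit problem for two classes. Let $\Sigma=I_d$, let $\theta$ be constant, and let $U=\Delta Y+G\in\R$, where $\Delta>0$, $Y$ is uniform on $\{-1,1\}$, and $G$ is an independent standard Gaussian variable.

\begin{theorem}\label{th:two}
Assume \eqref{eq:regime} and put $\alpha_c=\frac12\big(\Delta^{-2}-\log(1+\Delta^{-2})\big)$.
\begin{enumerate}
\item If $\alpha\le\alpha_c$, then $\rho_\tau=\delta_0$, $\E\hat\lambda\to\frac12$ and $\liminf\E\hat\epsilon_T\ge\frac12$.
\item If $\alpha>\alpha_c$, then $\rho_\tau=\frac12(\delta_m+\delta_{-m})$, where $m$ is the unique positive root of $m=\E[U\tanh(mU/\tau)]$. With $q=\E\tanh(m(\Delta+G)/\tau)>0$,
\[
\E\hat\lambda\to\frac{1-q^2}2,\qquad\E\hat\epsilon_T\to\frac{1-q}2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:iso}, $\alpha>\alpha_c$ if and only if $\tau<1+\Delta^2$. By Lemma~\ref{le:mle} and Jensen's inequality, a measure $\rho$ equals $\rho_\tau$ as soon as
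\[
D(b):=\E\frac{\varphi_\tau(U-b)}{(\rho*\varphi_\tau)(U)}\le1\quad\text{for all }b.
\]
For $\rho=\delta_0$ we have $D(b)\le\exp\big(b^2(1+\Delta^2-\tau)/(2\tau^2)\big)$. Together with Theorem~\ref{th:main}, this settles the first case.

In the second case, the map $m\mapsto\E[U\tanh(mU/\tau)]$ is bounded and strictly concave on $[0,\infty)$, with slope $(1+\Delta^2)/\tau>1$ at zero. It therefore has a unique positive fixed point. For $\rho=\frac12(\delta_m+\delta_{-m})$, the function $D$ is even, $D(m)=1$, and
\[
\tau D'(m)=\E[(U-m)(1+\tanh(mU/\tau))]=0 .
\]
Let $R$ be the density of $U$ divided by $\rho*\varphi_\tau$. Then $R(u)$ is proportional to $e^{-(1-1/\tau)u^2/2}\cosh(\Delta u)/\cosh(mu/\tau)$, and for $u>0$,
\[
\frac{R'(u)}{uR(u)}=-\Big(1-\frac1\tau\Big)+\int_{m/\tau}^{\Delta}\Big(\frac{\tanh(xu)}u+\frac x{\cosh^2(xu)}\Big)dx .
\]
This expression is decreasing in $u$ if $m/\tau<\Delta$, and negative otherwise. So $R'$ changes sign at most once on $(0,\infty)$, from positive to negative. Since $D=\varphi_\tau*R$,
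\[
D'(b)=2e^{-b^2/(2\tau)}\int_0^\infty\sinh(bu/\tau)\,\varphi_\tau(u)R'(u)\,du .
\]
The ratio $\sinh(bu/\tau)/\sinh(mu/\tau)$ increases in $u$ for $b>m$ and decreases for $0<b<m$. As $D'(m)=0$, we get $D'\le0$ on $(m,\infty)$ and $D'\ge0$ on $(0,m)$. Hence $D\le1$.

Lemma~\ref{le:mle} now gives $\gamma_\tau(B=m\mid U,Y)=\frac12(1+\tanh(mU/\tau))$, so that $\E[Y\mid B=\pm m]=\pm q$. We conclude by Theorem~\ref{th:main}. \qed
\end{proof}

Only one source needs labels for the statement on $\hat\lambda$. The other domains help through their features alone. Their help is needed, as the next result shows.

\begin{proposition}\label{pr:direct}
In the same model, suppose only that $d/\ell^2\to\infty$. Pool any number of sources, possibly one, and couple the pooled sample with the target optimally for $W_2$. The expected mass sent between different labels tends to $\frac12$.
\end{proposition}

\begin{proof}
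The optimal coupling is almost surely unique and, by integrality, sends each source point to a single target point. Fix a source point $(U,Z)$ with label $Y$, and denote the target points by $(U_i',Z_i')$. Its destination maximizes $\langle Z,Z_i'\rangle+UU_i'+h_i$, where $h_i$ is the best total inner product for the other source points when one slot of $i$ is taken. Let $i_0$ maximize the score $\langle Z,Z_i'\rangle+h_i$. The label of $i_0$ is independent of $Y$. With probability tending to one, $2|U|\max_i|U_i'|\le d^{1/4}$. It therefore suffices to show that $i_0$ wins by a margin larger than $d^{1/4}$ with probability tending to one.

Condition on the other points and put $\omega_i=Z_i'/|Z_i'|$. With probability tending to one, $\langle\omega_i,Z_i'-Z_{i'}'\rangle\ge\sqrt d/2$ for all $i\ne i'$. Fix $i$ and the component of $Z$ orthogonal to $\omega_i$. Then $i$ wins when the standard Gaussian $\langle Z,\omega_i\rangle$ lies in some half-line $[s,\infty)$. It wins by at most $d^{1/4}$ only on $[s,s+2d^{-1/4}]$. The Gaussian hazard rate at $x$ is at most $1+\max(x,0)$. So if $s\le2\sqrt\ell$, this interval has at most $C\sqrt\ell\,d^{-1/4}$ times the probability of the half-line. Otherwise it has probability at most $n^{-2}$. Summing over $i$ gives the bound $C\sqrt\ell\,d^{-1/4}+1/n=o(1)$. \qed
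\end{proof}

\subsection{Barycenters for kernel costs}

The barycenter of \cite{rhs} is defined by $W_1$, with the distance between kernel features as its cost. Up to a constant factor, the linear kernel gives the cost $\psi(|x-z|^2/d)$ with $\psi(s)=\sqrt s$. A Gaussian kernel of bandwidth proportional to $\sqrt d$ gives $\psi(s)=\sqrt{2-2e^{-cs}}$. Both lead to the same limit as $W_2$.

\begin{proposition}\label{pr:kernel}
Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, and of class $C^2$ near $1$ with $\psi'(1)>0$. Suppose that $\Sigma=I_d$ and that $\E e^{c|U|^2}<\infty$ for some $c>0$. Then Theorem~\ref{th:main} holds for the barycenter on $\R^{p+d}$ with cost $\psi(|x-z|^2/d)$.
\end{proposition}

\begin{proof}
For a tuple with points $x_1,\dots,x_N$, put $\Psi(z)=\frac1N\sum_k\psi(|x_k-z|^2/d)$. As in Section~2.1, $A$ minimizes $\Psi$ for the tuple $J$, and the law of $J$ minimizes the mean of $\min\Psi$ over plans. The bound \eqref{eq:Lambda} holds for sub-Gaussian signals too. With probability at least $1-1/n$, we have $\Lambda^2\le CN\ell$ and all points satisfy $|x|^2/d=1+O(\sqrt{\ell/d})$. We work on this event, where for every tuple and every $z$,
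\begin{equation}\label{eq:frame}
\frac1N\sum_k\langle z,x_k\rangle^2\le C\ell|z|^2 .
\end{equation}

Fix $\varepsilon>0$. If $|z|^2\ge\varepsilon d$, then \eqref{eq:frame} shows that $|x_k-z|^2/d\ge1+\varepsilon/3$ for all but $o(N)$ indices, and so $\Psi(z)>\Psi(0)$. A minimizer thus has $|z|^2=o(d)$. By stationarity it is a weighted mean of the $x_k$, with weights proportional to $\psi'(1+o(1))$. These weights are at most $2/N$, which gives $|z|\le2\Lambda/\sqrt N\le C\sqrt\ell$.

On this ball, which also contains $\bar x$, the numbers $|z|^2-2\langle z,x_k\rangle$ have mean square at most $C\ell^2$ by \eqref{eq:frame}. Taylor's formula gives
\[
d\,\big(\Psi(z)-\Psi(0)\big)=\psi'(1)\big(|z-\bar x|^2-|\bar x|^2\big)+O\big(\sqrt{\ell^3/d}\big),
\]
and $\ell^3/d\to0$ by \eqref{eq:regime}. The mean of $\Psi(0)$ is the same for all plans. Hence $A=\bar X_J+o(1)$, and our plan maximizes the mean of $|\bar X_j|^2$ up to $o(1)$. By \eqref{eq:Lambda}, the excluded event adds at most $C\ell/\sqrt n$ to the expected gap. The proof of Theorem~\ref{th:main} tolerates both errors. \qed
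\end{proof}

\section{Adaptation from unlimited sources}

So far the target has been one of the measures in the barycenter. We now study the two-step procedure suggested in \cite{rhs}: compute the barycenter of the sources, and then transport it to a new domain.

Let $\hat\mu$ be the empirical measure of the features of one random domain, with triples $V_i$ and noise vectors $Z_i$, $i\le n$. Put $\W(\beta)=\E W_2^2(\beta,\hat\mu)$. For fixed $n$ and $d$, the barycenters of $N$ sources satisfy $\W(\hat\beta)\to\inf\W$ almost surely as $N\to\infty$. Indeed, the square roots of the empirical and the expected objectives differ, uniformly in $\beta$, by at most the $W_2$ distance between $\frac1N\sum_k\delta_{\hat\mu_k}$ and the law of $\hat\mu$, which tends to zero (see also \cite{ll}). We therefore consider near-minimizers of $\W$.

The price of dependence now comes from the extreme values of Gaussian variables. Let $G_1,\dots,G_n$ be independent standard Gaussians, with distribution function $\Phi$, and let $a=\E\max_iG_i\sim\sqrt{2\ell}$. The variables $\Gamma_i=-\log(-\log\Phi(G_i))$ have the standard Gumbel law.

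\begin{lemma}\label{le:gumbel}
Fix $M>0$ and let $t\sim\sqrt{2\ell}$. For $\phi\in[-M,M]^n$, let $J$ maximize $\Gamma_i+\phi_i$. Then $\PP(J=i)\propto e^{\phi_i}$. Uniformly in $\phi$, both $\E\max_i(tG_i+\phi_i)$ and $\E(tG_J+\phi_J)$ equal
\[
ta+\log\Big(\frac1n\sum_ie^{\phi_i}\Big)+o(1).
\]
\end{lemma}

\begin{proof}
Write $\Gamma_*=\max_i\Gamma_i$ and $G_*=\max_iG_i$. The usual properties of Gumbel variables give the law of $J$ and show that $\Gamma_*-\ell$ is standard Gumbel. They also show that $D_0=\Gamma_J+\phi_J-\Gamma_*\in[-M,M]$ has mean $\log(\frac1n\sum_ie^{\phi_i})$.

We have $G_i=\zeta(\Gamma_i)$ for an increasing function $\zeta$, and Mills' ratio gives $\zeta'(y)\sim(2y)^{-1/2}$ as $y\to\infty$. So $t\zeta'\to1$ uniformly within any bounded distance of $\ell$. With probability tending to one, only indices with $\Gamma_i\ge\Gamma_*-3M$ can maximize either $\Gamma_i+\phi_i$ or $tG_i+\phi_i$. It follows that
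\[
D_1=\max_i(tG_i+\phi_i)-tG_*\quad\text{and}\quad D_2=tG_J+\phi_J-tG_*
\]
differ from $D_0$ by $o(1)$ in probability, uniformly in $\phi$. We always have $|D_1|\le M$. Since $t\zeta'$ is bounded on $[\ell/2,\infty)$, we have $|D_2|\le C$ unless $\Gamma_*\le\ell/2+2M$. That event has probability at most $e^{-c\sqrt n}$, while $\E D_2^2\le C\ell^2$. Hence $\E D_1$ and $\E D_2$ are both $\E D_0+o(1)$. \qed
\end{proof}

\begin{theorem}\label{th:many}
Let $\Sigma=I_d$ and $d/\ell^{10}\to\infty$, and let $\W(\beta_n)\le\inf\W+o(1)$. Given a new domain, let $(A,X_J)$ follow an optimal coupling of $\beta_n$ and its empirical measure. Then the law of $(V_J,A^U)$ converges weakly to $\gamma_1$. In particular, the projection of $\beta_n$ on the signal space converges to $\rho_1$.
\end{theorem}

\begin{proof}
In any coupling of a fixed measure with $\hat\mu$, the point $A$ is independent of the data and $J$ is uniform given the data. Therefore
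\begin{equation}\label{eq:split}
\E|A-X_J|^2=d+\E|A^U-U_J|^2+\E\big[|A^Z|^2-2\langle A^Z,Z_J\rangle\big].
\end{equation}

\emph{Step 1: an upper bound on $\inf\W$.} Fix a simple admissible law $\gamma$. Draw $B$ with probabilities $\rho_b$ and $\omega$ uniformly on the unit sphere of $\R^d$, independently of each other and of the data. Put $A=(B,a\omega)$ and $G_i=\langle\omega,Z_i\rangle$. Choose $J$ as in Lemma~\ref{le:gumbel}, with $\phi_i=\log g_B(V_i)$. Given the triples and $B=b$, the event $J=i$ has probability
\[
p_{bi}=\frac{g_b(V_i)}{n\bar g_b},\qquad\text{where }\bar g_b=\frac1n\sum_ig_b(V_i)\text{ and }\E|\bar g_b-1|\le\frac C{\sqrt n}.
\]
Dominated convergence and Lemma~\ref{le:gumbel} give
\begin{equation}\label{eq:trial}
\E|B-U_J|^2\to\E_\gamma|U-B|^2,\qquad a\,\E G_J=a^2-I_\gamma(V;B)+o(1).
\end{equation}

The index $J$ is not exactly uniform given the data, so we must correct it. Condition on the triples, and let $P_{bi}=\PP(J=i\mid\mathrm{data},B=b)$, whose mean is $p_{bi}$. The mean of $P_{bi}^2$ is the probability that two independent directions $\omega,\omega'$ both select $i$. Given these directions, the two vectors $(G_i)$ are standard Gaussian with correlation $\varrho=\langle\omega,\omega'\rangle$. By Gaussian hypercontractivity \cite{nelson}, two such vectors both fall in a set of measure $x$ with probability at most $x^{2/(1+|\varrho|)}$. Since $p_{bi}$ is of order $1/n$ and $\sqrt d\,\varrho$ is sub-Gaussian,
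\[
\Var(nP_{bi})\le C\big(\E e^{C\ell|\varrho|}-1\big)\le C\ell/\sqrt d .
\]
Recall that $\sum_b\rho_bg_b=1$. The total variation distance between the law of $J$ given the data and the uniform law thus has mean at most $C(\ell/\sqrt d)^{1/2}+C/\sqrt n=o(\ell^{-2})$.

We can therefore construct $J'$, uniform given the data, with $\PP(J'\ne J)=o(\ell^{-2})$. Replacing $J$ by $J'$ changes $a\E G_J$ by at most $C\ell\,\PP(J'\ne J)^{1/2}=o(1)$. It increases $\E|B-U_J|^2$ by at most $o(1)$, because $B$ is bounded and $U_{J'}$ has a fixed square-integrable law. By \eqref{eq:split}, \eqref{eq:trial} and Lemma~\ref{le:limit},
\begin{equation}\label{eq:upper}
\limsup\big(\W(\beta_n)-d+a^2\big)\le\F_1(\gamma_1).
\end{equation}

\emph{Step 2: a lower bound on $\W(\beta_n)$.} Now let $(A,J)$ be as in the theorem. Let $\phi(v,b)$ be continuous with $|\phi|\le M$. Condition on $A$ and the triples, and put $t=|A^Z|$ and $\phi_i=\phi(V_i,A^U)$. The products $\langle A^Z,Z_i\rangle$ are distributed as $tG_i$. Uniformly in $t\ge0$,
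\[
\E\max_i(tG_i+\phi_i)-\frac{t^2}2\le\frac{a^2}2+\log\Big(\frac1n\sum_ie^{\phi_i}\Big)+o(1).
\]
For $|t-a|\le2\sqrt M$ this follows from Lemma~\ref{le:gumbel}. For other $t$, the left side is at most $ta+M-t^2/2\le a^2/2-M$. We bound the value at $J$ by the maximum, take expectations and apply Jensen's inequality to the logarithm. With $\beta_n^U$ denoting the law of $A^U$, \eqref{eq:split} gives
\begin{align*}
\W(\beta_n)-d+a^2\ge{}&\E|A^U-U_J|^2\\
&+2\Big(\E\phi(V_J,A^U)-\log\int e^\phi\,d(\mu\otimes\beta_n^U)\Big)-o(1).
\end{align*}
Taking $\phi=0$ and using \eqref{eq:upper} shows that $A^U$ is tight. Any limit law $\gamma$ of $(V_J,A^U)$ is admissible, since $A$ is independent of $\theta$. We pass to the limit and take the supremum over $\phi$. The Donsker--Varadhan formula and \eqref{eq:upper} give $\F_1(\gamma)\le\F_1(\gamma_1)$, and so $\gamma=\gamma_1$. \qed
\end{proof}

Suppose that the domains are translates of the law of $(U_0,0)+\Nor(0,I_{p+d})$. By Lemma~\ref{le:mle}, the projected barycenter converges to the law of $U_0$. A target point with signal $U$ is coupled, in the limit, with a draw from the posterior of $U_0$ given $U$. No upper bound on $d$ is involved. For classification this has the following consequence.

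\begin{corollary}
In Theorem~\ref{th:many}, let $\theta$ be constant and let $U=m_Y+G$, with distinct class means $m_y$ and independent noise $G\sim\Nor(0,I_p)$. Label the barycenter by the vote of the sources, that is, by a function $h(A)$ maximizing $\PP(Y_J=y\mid A)$ over $y$. Then the upper limit of the target error $\PP(h(A)\ne Y_J)$ is at most twice the Bayes error.
\end{corollary}

\begin{proof}
The function $h$ does at least as well as the rule that returns the class whose mean is nearest to $A^U$. By Theorem~\ref{th:many} and Lemma~\ref{le:mle}, the error of that rule tends to $\E[1-\sum_y\PP(Y=y\mid U)^2]$. This is at most $2\,\E[1-\max_y\PP(Y=y\mid U)]$. \qed
\end{proof}

\section{Comparison to other existing results}

The multi-source bound of \cite{rhs} involves the distances $W_1(\hat\mu_k,\hat\mu_N)$ and joint errors that it does not estimate. In the setting of Theorem~\ref{th:two}, with the Euclidean cost, these distances are $(1+o(1))\sqrt{2d}$ on both sides of the threshold, so the bound is vacuous on both. The joint objective displayed in \cite{rhs} gives the target more weight than all the sources together, and by the triangle inequality the target sample itself minimizes it. This is why we have studied equal weights and the two-step procedure.

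The statistical theory of barycenters gives consistency \cite{ll}, risk bounds on the line \cite{bigot} and stability estimates \cite{cdm}. These results describe the regime in which each sample approximates its population. Our theorems concern the opposite regime. They show that the barycenter still has a limit there, and that this limit differs from the population barycenter even after projection on a fixed subspace. Our model is related to the spiked transport model of \cite{nwr}, where the aim is to estimate a distance between two distributions. For two marginals, a regularizing effect of sampling has been observed in work on minibatch transport \cite{fatras,boite}. We know of no earlier limit theorem for unregularized empirical barycenters in growing dimension.

The limit problem itself is known. The link between an information constraint and entropic transport appears in \cite{cuturi}. The shrinkage of entropic barycenters is studied in \cite{janati}, and the link between entropic transport and deconvolution is due to \cite{rw}. The splitting of atoms as the temperature falls is the basis of deterministic annealing \cite{rose}. In all these works the temperature is chosen by the user, and deconvolution requires choosing it equal to the noise variance. What is new here is that the unregularized barycenter solves this problem, at a temperature that can be computed and that reaches the noise variance as sources are added.

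Several of our tools come from elsewhere. Lemma~\ref{le:cover} is a soft covering lemma of the kind used for channel resolvability \cite{hv,steinberg}. Step~3 of Theorem~\ref{th:main} follows the mean-field argument of \cite{ms}. The selection rule in Lemma~\ref{le:gumbel} is the Gumbel-max trick, a finite version of the construction in \cite{leg}. The main difficulty is one of precision. The noise contributes a term of order $\log n$ to the objective and the labels a term of order one, so the upper and lower bounds have to agree up to $o(1)$.

Our results have limits. The noise is Gaussian and, up to translation, the target is drawn like the sources. Theorem~\ref{th:many} gives no explicit sufficient number of sources, and we do not cover every growth rate of $N$ between the two regimes. The results concern exact barycenters, which are NP-hard to compute in the worst case \cite{ab}. Finally, we do not claim that barycenters are statistically optimal. Proposition~\ref{pr:direct} concerns the coupling, and does not rule out spectral methods or votes over many weakly informative couplings.

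\section{Conclusion}

We have determined what alignment through a Wasserstein barycenter does to a signal hidden in high-dimensional Gaussian noise. The barycenter acts as an entropic one, at a temperature fixed by $N\log n/d$. This gives the joint error after alignment, the term that the bounds of \cite{rhs} leave unknown, and a sharp threshold for successful adaptation. It also shows that, for this method, doubling the number of domains is worth as much as squaring their size. With unlimited sources, the barycenter removes the noise from the signal and its coupling with a new domain becomes the Bayes posterior.

Three directions seem natural. The first is to find the temperature reached by the iterative barycenter algorithms used in practice. The second is to treat barycenters that use the source labels, as in \cite{wbt}, and to see whether the threshold persists. The third is to extend the results to non-Gaussian noise.

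\section*{Supplementary material}

We prove the two concentration results used in Lemma~\ref{le:achieve}. The first turns a joint density into weights on tuples with nearly correct marginals. The second shows that the truncation it requires removes little mass.

\section{Covering inequality used in the proof of Lemma~\ref{le:achieve}}

Let $\nu_1,\dots,\nu_N$ be probability measures, and let $x_{ki}\sim\nu_k$, $i\le n$, be independent. Let $f$ be a probability density with respect to $\bigotimes_k\nu_k$, defining a law $\PP_f$. Write $f_S$ for its marginal density on a set $S$ of positions. For $\delta>0$, let $T$ be the set on which
\begin{equation}\label{eq:T}
f_S\le\frac{\delta\,n^{s-1}}{s^2\binom{N-1}{s-1}}\qquad\text{for every $S$ of size }s\ge2 .
\end{equation}

\begin{lemma}\label{le:cover}
Suppose that $f_{\{k\}}\le M$, and put $w_j=n^{-N}(f\one_T)(x_{1j_1},\dots,x_{Nj_N})$. Then, for every $i$,
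\[
\E\Big(n\sum_{j:\,j_k=i}w_j-f_{\{k\}}(x_{ki})\Big)^2\le\delta+M\,\PP_f(T^c).
\]
\end{lemma}

\begin{proof}
The quantity $n\sum_{j:j_k=i}w_j$ is the average of $f\one_T$ over the tuples with $j_k=i$. Given $x_{ki}$, its mean is $f_{\{k\}}(x_{ki})\PP_f(T\mid x_k=x_{ki})$. The mean squared bias is thus at most $M\PP_f(T^c)$.

To bound the conditional variance, consider two such tuples that agree exactly on $S\ni k$. If $S=\{k\}$, they are independent given $x_{ki}$. Otherwise, integrating out the free points of the second tuple bounds the mean product of their two terms by $\int f\one_Tf_S$. This is at most the right side of \eqref{eq:T}. The proportion of pairs that agree exactly on $S$ is at most $n^{-(s-1)}$, and there are $\binom{N-1}{s-1}$ sets $S\ni k$ of size $s$. The mean conditional variance is therefore at most $\sum_{s\ge2}\delta/s^2\le\delta$. \qed
\end{proof}

\section{Concentration inequality used in the proof of Lemma~\ref{le:achieve}}

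\begin{lemma}\label{le:typical}
Let $f=f^b$ and $\delta=\ell^{-5}$ be as in the proof of Lemma~\ref{le:achieve}. For large $n$, the average of $\PP_f(T^c)$ over $\theta_1,\dots,\theta_N$ is at most $C\delta$.
\end{lemma}

\begin{proof}
After averaging over the $\theta_k$, the triples $V_1,\dots,V_N$ are independent with law $g_b\mu$, and the noise follows the Gaussian coupling $f_{t_b}$. Since $\E[g_b(V)\mid\theta]=1$ under $\mu$,
\[
\log f_S=\sum_{k\in S}\log g_b(V_k)+Q_S,
\]
where $Q_S$ is the logarithm of the marginal density of $f_{t_b}$ on $S$. Its mean is $H_s=H_s(t_b)$. We write $Q$ for $Q_{\{1,\dots,N\}}$ and $m=N-s$.

\emph{Means.} We have
\[
\frac{H_s}{s-1}=\frac12\sum_r\Big(-\log(1-\kappa_r)-\int_0^{\kappa_r}\frac{dx}{1+(s-1)x}\Big).
\]
As $\kappa_r\le C/N$, this is at most $s\sum_r\kappa_r^2$, and its derivative in $s$ is at least $c\sum_r\kappa_r^2$ for $s\le N$. The first bound at $s=N$ gives $\sum_r\kappa_r^2\ge c\ell/N$. Also $\sum_r\kappa_r^2\le Cd/N^2\le C\ell/N$. Since $H_N=(N-1)(\ell-I_b-\eta)$,
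\begin{equation}\label{eq:means}
\frac{H_s}{s-1}\le\min\Big\{\frac{Cs\ell}N,\ \ell-I_b-\eta-\frac{cm\ell}N\Big\}.
\end{equation}

\emph{Fluctuations.} We use the Hanson--Wright inequality \cite{rv}: a quadratic form $Q'$ in a standard Gaussian vector, whose matrix has operator norm at most $K$, satisfies
\[
\PP\big(|Q'-\E Q'|>C(\sqrt{x\Var Q'}+Kx)\big)\le2e^{-x}.
\]
Let $R$ be the $N\times N$ correlation matrix of coordinate $r$, and $R_S$ its restriction to $S$. Up to a constant, this coordinate contributes $\frac12z_S^\top(I-R_S^{-1})z_S$ to $Q_S$, where $z\sim\Nor(0,R)$. After whitening, the matrix of this form is $\frac12(R_S-I)$. Hence $Q_S$ has operator norm at most $Cs/N$, and
\[
\Var Q_S=\tfrac12s(s-1)\sum_r\kappa_r^2\le Cs^2\ell/N .
\]
The restriction of $R^2$ to $S$ is $R_S^2+m\kappa_r^2\one\one^\top$. The contribution of coordinate $r$ to the covariance of $Q$ and $Q_S$ is therefore
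\[
\tfrac12\mathrm{tr}\big[(I-R_S^{-1})(R^2-R)_S\big]=\tfrac12\mathrm{tr}\big[(R_S-I)^2\big]+\tfrac12ms\kappa_r^2\Big(1-\frac1{1+(s-1)\kappa_r}\Big).
\]
So this covariance is at least $\Var Q_S$, and
\[
\Var(Q-Q_S)\le\Var Q-\Var Q_S\le Cm\ell .
\]
The operator norm of $Q-Q_S$ is at most $C$.

Put $x_m=\log\binom Nm+\log(N^2/\delta)$. Consider the following inequalities, the first and last of which are required for all $S$:
\begin{align}
Q_S-H_s&\le Cs\sqrt\ell,\label{eq:e1}\\
Q-H_N&\le\eta N/4,\label{eq:e2}\\
\textstyle\sum_{k=1}^N\log g_b(V_k)&\le N(I_b+\eta/4),\label{eq:e3}\\
(Q_S-H_s)-(Q-H_N)&\le C\big(\sqrt{m\ell x_m}+x_m\big).\label{eq:e4}
\end{align}
Taking $x=2N$ and a union bound shows that \eqref{eq:e1} fails with probability at most $2e^{-N}$. Inequality \eqref{eq:e2} fails with probability at most $2e^{-cN/\ell}$. By Hoeffding's inequality, \eqref{eq:e3} fails with probability at most $e^{-cN}$. Taking $x=x_m$ and a union bound shows that \eqref{eq:e4} fails with probability at most $2\delta$. Since $N/\ell^2\to\infty$, the total is at most $C\delta$. We show that these four inequalities imply \eqref{eq:T} for large $n$.

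\emph{Sets with $2\le s\le N/2$.} By \eqref{eq:e1} and the boundedness of $\log g_b$, it suffices to check that
\[
\frac{H_s}{s-1}+\log\frac{eN}{s-1}+C\sqrt\ell\le\ell .
\]
If $s\le N/\sqrt\ell$, the first bound in \eqref{eq:means} and $N\le n^{1-c_0}$ make the left side at most $(1-c_0)\ell+C\sqrt\ell$. If $N/\sqrt\ell<s\le N/2$, the second bound makes it at most $\ell-c\ell+C\sqrt\ell$. Both are smaller than $\ell$.

\emph{Sets with $s>N/2$.} The logarithm of the right side of \eqref{eq:T} is at least $(s-1)\ell-x_m$. By \eqref{eq:means} and \eqref{eq:e3},
\begin{align*}
H_s&\le(s-1)\ell-N(I_b+\eta)+C(m+1)-cm\ell,\\
\sum_{k\in S}\log g_b(V_k)&\le N(I_b+\eta/4)+Cm .
\end{align*}
Adding \eqref{eq:e2} and \eqref{eq:e4}, we get
\begin{align*}
\log f_S-(s-1)\ell+x_m&\le-\frac{\eta N}2+C(m+1)-cm\ell+C\big(\sqrt{m\ell x_m}+x_m\big)\\
&\le-\frac{\eta N}2+C\big(x_m-c'm\ell\big)
\end{align*}
for some $c'>0$. Finally, $\binom Nmn^{-c'm}\le(1+n^{-c'})^N$, so that
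\[
x_m-c'm\ell\le Nn^{-c'}+\log(N^2/\delta)=o(N)
\]
uniformly in $m$. The previous bound is thus negative for large $n$, which proves \eqref{eq:T}. \qed
\end{proof}

\end{document}
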